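\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setenumerate{label=(\roman*),itemsep=2pt,topsep=3pt}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KN}{\mathbb{KN}}
\newcommand{\LL}{\mathsf{L}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Exact Complexity of Berge's Maximum Theorem\\ for Semialgebraic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how hard it is to decide whether the conclusions of Berge's maximum theorem hold. The problems have a fixed number $k$ of alternating minimizations and maximizations, semialgebraic decision sets that may be noncompact, and piecewise polynomial objectives that may be discontinuous. For integer data, each of the following properties is complete for the level $\Pi_{k+1}\RR$ of the real polynomial hierarchy: upper semicontinuity, lower semicontinuity, and continuity of the value; existence of solutions for all parameters; and upper semicontinuity of the solution multifunction with nonempty compact values. The standard sufficient condition for lower semicontinuity and existence, $\KN$-inf-compactness, is complete for $\Pi_k\RR$. The upper bounds follow from a general theorem. In a prenex sentence over the reals with a bounded number of quantifier blocks, the quantifier ``for all sufficiently large $t$'' can be eliminated from any position, in polynomial time and without adding an alternation. From the second level on, the same is true in the presence of free real variables. The method also gives a polynomial-size family of continuous problems on cubes whose values converge to the given value function. The convergence is uniform on a compact box in the domain if and only if the value is finite and continuous on that box. For linear programs with bounded variables and setup costs, continuity of the value is $\Pi_2^p$-complete.

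\medskip\noindent\textbf{Keywords:} Berge's maximum theorem; continuity; minimax; semialgebraic set; computational complexity; exotic quantifier
\end{abstract}

\section{Introduction}

This paper studies how simple a necessary and sufficient condition for continuity of parametric optima can be. A multifunction $\Phi$ of feasible decisions and an objective function $u$ define the value function and the solution multifunction
\begin{equation}\label{eq:value}
u^*(x)=\inf_{y\in\Phi(x)}u(x,y),\qquad \Phi^*(x)=\{y\in\Phi(x):u(x,y)=u^*(x)\}.
\end{equation}
In robust optimization, $u$ is itself a supremum over the decisions of an adversary. For continuous data and compact decision sets, Berge's maximum theorem~\cite{Berge} guarantees that $u^*$ is continuous and that $\Phi^*$ is upper semicontinuous (usc) with nonempty compact values.

Setup costs and unbounded decisions violate these assumptions. Tian and Zhou~\cite{TZ} characterized upper semicontinuity of $u^*$ by feasible path transfer upper semicontinuity (FPTusc) of $u$. Feinberg et al.~\cite{FKZ,FKV} replaced compactness of the decision sets with $\mathbb K$- and $\KN$-inf-compactness of $u$. Feinberg, Kasyanov, and Kraemer~\cite{FKK} combined the two approaches and extended them to minimax problems. They also introduced lower min-semicontinuity (lmsc), which holds exactly when $u^*$ is lower semicontinuous (lsc) and solutions exist. They pointed out the lack of an exact criterion for $\Phi^*$ to be usc and compact-valued~\cite[Section 3.3]{FKK}. The exact criteria that are available are logically complicated. When required at all parameters, FPTusc has four alternating blocks of quantifiers, and lmsc has five.

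For semialgebraic data, one can ask precisely how many blocks are needed. Quantifier elimination removes all of them, but its output can be exponentially long. Criteria that can be written down in polynomial time are classified by the hierarchy $\Pi_1\RR=\forall\RR$, $\Pi_2\RR=\forall\exists\RR,\dots$; see~\cite{SS,SCM}. We prove that, for minimization, each conclusion of the maximum theorem has such a criterion with two blocks and is $\forall\exists\RR$-complete. In contrast, $\KN$-inf-compactness needs only one block. Each further alternation of minimization and maximization adds exactly one level. Earlier complexity results include the NP-hardness, proved by Ahmadi and Zhang~\cite{AZ}, of attainment and of several sufficient conditions for it in a single polynomial program.

The main difficulty is in the upper bounds. Every property in question involves a limit, and the limit is taken after the parameter $x$ has been chosen. Without compactness and continuity it need not be uniform in $x$. B\"urgisser and Cucker~\cite{BC} isolated such limits as an ``exotic'' quantifier $H$, read ``for all sufficiently small $\varepsilon>0$,'' and built a hierarchy of classes from it. They showed that, for integer data, a \emph{leading} $H$ can be replaced by a doubly exponentially small number. Jungeblut, Kleist, and Miltzow~\cite{JKM} and Schaefer and \v Stefankovi\v c~\cite{SS} developed this theory further. In particular, it is proved in~\cite{SS} that the classes $\Pi_k\RR$ do not change when the quantifiers are bounded. These methods cover, for example, continuity of a finite value function on a compact set, where continuity is uniform. To our knowledge, no general elimination theorem was known for an $H$ that follows other quantifiers. We prove one.

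Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:limits} contains the general results. Theorem~\ref{thm:rep} represents a formula with limits by a single limit of continuous minimax problems on cubes. Theorem~\ref{thm:sent} eliminates limits from sentences at every level, and Theorem~\ref{thm:free} eliminates them from formulas with free real variables at every level from the second on. Section~\ref{sec:opt} applies these results to optimization. Theorem~\ref{thm:main} is the complexity classification, and Theorem~\ref{thm:approx} characterizes continuity of the value by uniform convergence of an explicit family of problems that satisfy Berge's original assumptions. Section~\ref{sec:examples} gives counterexamples to simpler constructions. Section~\ref{sec:setup} treats linear problems with setup costs.

Several ideas in the proofs have predecessors. Koiran~\cite{Koiran} eliminated generic quantifiers by testing more points than there are dimensions, and Gabrielov and Vorobjov~\cite{GV} approximated definable sets by compact ones using many separated scales. Lemma~\ref{lem:scales} is in the same spirit. The passage between strict and nonstrict inequalities by means of a large power is used in~\cite{SS}. Lemma~\ref{lem:crit} adapts the calculus and the Sard theorem for conservative fields of Bolte and Pauwels~\cite{BP} and Pauwels~\cite{Pauwels}.

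\section{Notation}\label{sec:notation}

Let $|\cdot|$ be the maximum norm, and let $I=[-1,1]$. Polynomials have integer coefficients and are given by circuits with the operations $+,-,\times$. A \emph{quantifier-free formula} is a Boolean expression in inequalities $p\ge0$ and $p>0$. A \emph{$\Sigma_k$ formula} consists of $k$ alternating, possibly empty, blocks of real quantifiers, beginning with $\exists$, followed by a quantifier-free formula. A \emph{$\Pi_k$ formula} begins with $\forall$. A \emph{sentence} has no free variables. The \emph{size} of an object is the length of its description.

For $k\ge1$, the class $\Sigma_k\RR$ consists of the decision problems that are many-one reducible in polynomial time to the truth of $\Sigma_k$ sentences, and $\Pi_k\RR$ is defined in the same way. These classes do not change if polynomials are written explicitly, because the values of the gates can be added to the innermost block.

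We use the following standard facts about semialgebraic sets; see~\cite{BCR,vdD}. Every first-order formula defines a semialgebraic set. A semialgebraic subset of $\RR$ is a finite union of points and intervals, and a semialgebraic map on an interval is differentiable outside a finite set. The domain of a semialgebraic function has a finite semialgebraic partition on each piece of which the function is continuous. For a nonempty semialgebraic set $C$, one has $\dim\cl C=\dim C$ and $\dim(\cl C\setminus C)<\dim C$, where $\dim\emptyset=-1$. A semialgebraic multifunction with nonempty values has a semialgebraic selector. We also use the following consequence of effective quantifier elimination~\cite[Theorem 14.16]{BPR}.

\begin{quote}
\textbf{(QE)} For each $r$ there is an integer $c$ with the following property. Every prenex formula of size $N\ge2$ with at most $r$ blocks is equivalent to a quantifier-free formula in which all degrees and all bit lengths of coefficients are less than $D=2^{N^c}$.
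\end{quote}
Only the bound $D$ is used, and the elimination is never carried out. Both $t^D$ and $2^D$ are computed by $N^c$ squarings.

We write $\LL t\,\psi(t)$ for ``$\psi(t)$ holds for all sufficiently large real $t$.'' This is the quantifier $H$ of~\cite{BC} in the variable $t=1/\varepsilon$. The truth value of a first-order formula $\psi(t)$ is eventually constant. Hence $\LL$ commutes with $\neg$, $\wedge$, and $\vee$.

\begin{definition}[Formulas with limits]
Let $\Sigma_0^\LL=\Pi_0^\LL$ be the class of quantifier-free formulas. For $k\ge1$, the class $\Sigma_k^\LL$ is the closure of $\Sigma_{k-1}^\LL\cup\Pi_{k-1}^\LL$ under $\wedge$, $\vee$, $\LL$, and blocks of existential quantifiers. The class $\Pi_k^\LL$ is defined with universal blocks instead. The \emph{rank} of a formula is the number of operations used to build it from quantifier-free formulas, a block being one operation.
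\end{definition}

Thus limits are ignored when the level $k$ is counted. The negation of a $\Sigma_k^\LL$ formula is equivalent to a $\Pi_k^\LL$ formula of the same rank.

\section{Elimination of limits}\label{sec:limits}

This section has three subsections. Section~\ref{sub:scales} shows how to move a limit across an existential quantifier. Section~\ref{sub:rep} moves all limits to the front and eliminates them from sentences. Section~\ref{sub:free} deals with free real variables.

\subsection{Separated scales}\label{sub:scales}

The first lemma is standard. It merges consecutive limits and evaluates a limit that has no parameters.

\begin{lemma}\label{lem:merge}
Let $\psi(x,t_1,\dots,t_m)$ be equivalent to a quantifier-free formula whose degrees and coefficient bit lengths are less than $D$.
\begin{enumerate}
\item For every real $x$, the statements $\LL t_1\cdots\LL t_m\,\psi$ and $\LL t\,\psi(x,t,t^D,\dots,t^{D^{m-1}})$ are equivalent.
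\item If $t$ is the only free variable of $\psi$, then $\LL t\,\psi(t)$ is equivalent to $\psi(2^D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider the sign of one polynomial $p$. For (i), fix $x$ and assume that $p(x,\cdot)$ is not identically zero. Among its nonzero terms $a\,t_1^{e_1}\cdots t_m^{e_m}$, take the one for which $(e_m,\dots,e_1)$ is lexicographically largest. By induction on $m$, the sign of $p$ under $\LL t_1\cdots\LL t_m$ is the sign of $a$. The substitution turns each exponent vector into the integer with base-$D$ digits $e_m,\dots,e_1$. So the same term becomes the leading term in $t$. For (ii), Cauchy's bound shows that all real roots of a nonzero $p$ are less than $2^D$.
\end{proof}

The next lemma is the key step. It replaces the finite intersection property for a family of closed sets that need not be nested.

\begin{lemma}[Separated scales]\label{lem:scales}
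Let $F\subset\RR^n$ be a compact semialgebraic set with $\dim F\le d$. Let $A\subset\RR^n\times\RR$ be a semialgebraic set whose sections $A_t\subset\RR^n$ are closed. Then
\begin{equation}\label{eq:scales}
\exists y\in F\ \ \LL t\ \ y\in A_t
\quad\Longleftrightarrow\quad
\LL t_1\cdots\LL t_{d+1}\ \ F\cap A_{t_1}\cap\dots\cap A_{t_{d+1}}\ne\emptyset .
\end{equation}
\end{lemma}

\begin{proof}
The implication from left to right is clear. Suppose that the left side is false. We prove by induction on $d$ that the intersection is empty under $\LL t_1\cdots\LL t_{d+1}$. This is trivial if $F$ is empty, which covers $d=-1$.

Each $y\in F$ lies outside $A_t$ for all large $t$. Hence
\[
\theta(y)=\sup\bigl(\{0\}\cup\{t:y\in A_t\}\bigr)
\]
is a finite semialgebraic function on $F$. Partition $F$ into finitely many nonempty semialgebraic sets $C_j$ on which $\theta$ is continuous. Let $F'$ be the closure of $\bigcup_j(\cl C_j\setminus C_j)$. Then $F'$ is a compact semialgebraic subset of $F$, and $\dim F'\le d-1$. A point of $F\setminus F'$ lies in the closure of only one $C_j$, so $\theta:F\to\RR$ is continuous at that point.

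The induction hypothesis for $F'$ gives
\[
\LL t_1\cdots\LL t_d\ \ F'\cap A_{t_1}\cap\dots\cap A_{t_d}=\emptyset .
\]
Consider any $t_1,\dots,t_d$ for which this intersection is empty. The compact set $G=F\cap A_{t_1}\cap\dots\cap A_{t_d}$ does not meet $F'$. Therefore $\theta$ is continuous, and hence bounded, on $G$. It follows that $G\cap A_{t_{d+1}}=\emptyset$ for all large $t_{d+1}$.
\end{proof}

\subsection{Representation by continuous problems on cubes}\label{sub:rep}

\begin{definition}[Regular functions]
A \emph{regular $\Sigma_k$ function} is a function given in the form
\[
v(z)=\max_{y_1\in I^{m_1}}\ \min_{y_2\in I^{m_2}}\cdots\ g(z,y_1,\dots,y_k),\qquad z\in\RR^p,
\]
with $k$ alternating extrema, where $g$ is an expression built from polynomials by the operations $\min$ and $\max$. A \emph{regular $\Pi_k$ function} begins with a minimum. We allow $k=0$ and $m_i=0$.
\end{definition}

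Each extremum here satisfies Berge's original assumptions. A regular function is semialgebraic and locally Lipschitz. Since all extrema are attained, the conditions $v\ge0$ and $v>0$ for a regular $\Sigma_k$ function are $\Sigma_k$ formulas of polynomial size, and likewise for $\Pi_k$.

Changing the sign of $v$ interchanges the two types. The following operations preserve the type and take polynomial time:
\begin{itemize}
\item substituting polynomials for $z$;
\item passing from $v$ to $q_1^2v+q_2$, where $q_1$ and $q_2$ are polynomials in $z$;
\item taking the minimum or the maximum of a list of regular functions of the same type.
\end{itemize}
For the last operation, give the functions disjoint decision variables and move the extrema outward one level at a time. This uses the identity $\min_i\max_{y^i}h_i(y^i)=\max_{(y^i)_i}\min_ih_i(y^i)$ and its analogues.

We say that $v(x,t)$ \emph{represents} a formula $\Psi(x)$ if, for all real $x$,
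\[
\Psi(x)\quad\Longleftrightarrow\quad\LL t\ \ v(x,t)\ge0 .
\]

\begin{lemma}\label{lem:gap}
Fix $k$. From a regular $\Sigma_k$ or $\Pi_k$ function $v$ that represents $\Psi$, one can compute in polynomial time a regular function $\bar v$ of the same type such that $\LL t\ \bar v(x,t)\ge1$ when $\Psi(x)$ is true, and $\LL t\ \bar v(x,t)\le-1$ when $\Psi(x)$ is false. In particular, $-\bar v$ represents $\neg\Psi$.
\end{lemma}

\begin{proof}
If $\Psi(x)$ is false, then $\LL t\,\LL s\ s^2v(x,t)+2\le0$. Take $D$ from (QE) for the formula $s^2v+2\le0$, and put $\bar v=t^{2D}v+1$. Lemma~\ref{lem:merge}(i) gives the second assertion, and the first is clear.
\end{proof}

\begin{theorem}[Representation]\label{thm:rep}
Fix $k$ and $r$. From a $\Sigma_k^\LL$ formula $\Psi(x)$ of rank at most $r$, one can compute in polynomial time a regular $\Sigma_k$ function that represents $\Psi$. The same holds with $\Pi$ in place of $\Sigma$.
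\end{theorem}

\begin{proof}
We follow the construction of $\Psi$, for both types together.

\emph{Quantifier-free formulas.} Absorb all negations into the inequalities. Replace $p\ge0$ by $p$, replace $p>0$ by $tp-1$, and replace $\wedge$ and $\vee$ by $\min$ and $\max$.

\emph{Inclusions and connectives.} A regular function of level $k-1$ is of both types at level $k$, after an empty block is added. Conjunctions and disjunctions are represented by minima and maxima.

\emph{Limits.} Let $v(x,s,t)$ represent $\Psi(x,s)$. By Lemma~\ref{lem:merge}(i), the function $v(x,t,t^D)$ represents $\LL s\,\Psi(x,s)$, where $D$ is given by (QE) for the formula $v\ge0$.

\emph{Existential blocks.} Let $k\ge1$, and let the regular $\Sigma_k$ function $v(x,y,t)$ represent $\Psi(x,y)$, where $y\in\RR^n$. Put
\[
\hat v(x,t_0,\dots,t_{n+1})=\max_{y\in I^n}\ \min_{1\le i\le n+1}v(x,t_0y,t_i).
\]
The inner minimum is a regular $\Sigma_k$ function, and the outer maximum merges with its first block. So $\hat v$ is a regular $\Sigma_k$ function. Fix $x$ and $t_0>0$, and apply Lemma~\ref{lem:scales} to $F=t_0I^n$ and $A_t=\{y:v(x,y,t)\ge0\}$. It shows that $\Psi(x,y)$ holds for some $y\in t_0I^n$ if and only if $\LL t_1\cdots\LL t_{n+1}\ \hat v\ge0$. Therefore
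\[
\exists y\ \Psi(x,y)\quad\Longleftrightarrow\quad\LL t_0\,\LL t_1\cdots\LL t_{n+1}\ \ \hat v\ge0 .
\]
By (QE) and Lemma~\ref{lem:merge}(i), this formula is represented by $\hat v(x,t,t^D,\dots,t^{D^{n+1}})$.

\emph{Universal blocks.} Write $\forall y\,\Psi$ as $\neg\exists y\,\neg\Psi$, and use Lemma~\ref{lem:gap} for the two negations.

The number of steps is bounded in terms of $k$ and $r$. Each step applies (QE) to a formula with a bounded number of blocks and takes time polynomial in the current size.
\end{proof}

The next theorem extends the elimination of a leading limit in~\cite{BC} to limits in all positions. For sentences without limits, it gives a version of the bounded normal form of~\cite{SS}.

\begin{theorem}[Elimination of limits from sentences]\label{thm:sent}
Fix $k\ge1$ and $r$. From a $\Sigma_k^\LL$ sentence of rank at most $r$, one can compute in polynomial time a regular $\Sigma_k$ function $v$ without arguments such that the sentence is true if and only if $v\ge0$. In particular, the truth of such sentences is a problem in $\Sigma_k\RR$. The same holds with $\Pi$ in place of $\Sigma$.
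\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:rep}, and substitute $t=2^D$ according to (QE) and Lemma~\ref{lem:merge}(ii).
\end{proof}

\subsection{Formulas with real parameters}\label{sub:free}

If $x$ is a free real variable, then no value of $t$ needs to be large enough for all $x$. We instead guess $t$ and certify by a universal formula that it is large enough. The certificate uses the following lemma.

\begin{lemma}[Critical values]\label{lem:crit}
Fix $k$. From a regular $\Sigma_k$ or $\Pi_k$ function $v(z)$, one can compute in polynomial time a $\Sigma_1$ formula $C(z,\lambda)$ such that, for every $z$, the set $\{\lambda\in\RR:C(z,\lambda)\}$ is finite and contains $v(z)$.
\end{lemma}

\begin{proof}
Let $\partial h$ be the generalized gradient of a locally Lipschitz function $h$, and let $h^\circ$ be its generalized directional derivative. We use their basic properties from~\cite[Chapter 2]{Clarke}. Call a semialgebraic set $\Gamma\subset\RR^p\times\RR\times\RR^p$ \emph{admissible} for $h:\RR^p\to\RR$ if
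\begin{enumerate}[label=(\alph*)]
\item $(z,h(z),\xi)\in\Gamma$ for all $z$ and all $\xi\in\partial h(z)$;
\item every semialgebraic map $s\mapsto(z(s),\lambda(s),\xi(s))$ from an open interval to $\Gamma$ satisfies $\lambda'=\langle\xi,z'\rangle$ outside a finite set.
\end{enumerate}
Let $\co\Gamma$ be obtained by taking the convex hull in $\xi$ for each fixed $(z,\lambda)$. By Carath\'eodory's theorem, a $\Sigma_1$ formula for $\co\Gamma$ can be written with $p+1$ copies of a $\Sigma_1$ formula for $\Gamma$. Property (b) passes from $\Gamma$ to $\co\Gamma$. Indeed, select the $p+1$ points and their weights semialgebraically, apply (b) to each point, and average.

We construct an admissible set for $v$ from the inside out. Let the objective $g$ be built from polynomials $p_j$, and let $\Gamma_0$ be the union of the sets $\{(z,p_j(z),\nabla p_j(z))\}$, where for the moment $z$ denotes all variables of $g$. The gradients have circuits of polynomial size. The chain rule gives (b) for $\Gamma_0$. The rule for generalized gradients of finite maxima and minima shows that $\partial g(z)$ lies in the convex hull of the vectors $\nabla p_j(z)$ with $p_j(z)=g(z)$. So $\co\Gamma_0$ is admissible for $g$.

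Now let $\Gamma$ be admissible for $h(z,y)$, and let $\hat h(z)=\min_{y\in I^m}h(z,y)$. Define $\Gamma_1$ as the set of all $(z,\lambda,\xi)$ for which there are $y\in I^m$ and $\eta\in\RR^m$ with
\begin{equation}\label{eq:stationary}
\bigl((z,y),\lambda,(\xi,\eta)\bigr)\in\Gamma,\qquad \eta_j(1-y_j^2)=0\quad(j=1,\dots,m).
\end{equation}
We claim that $\co\Gamma_1$ is admissible for $\hat h$.

To prove (b), take a semialgebraic map into $\Gamma_1$ and select $y(s)$ and $\eta(s)$ semialgebraically. Outside a finite set, $\lambda'=\langle\xi,z'\rangle+\langle\eta,y'\rangle$. If $\eta_j(s)\ne0$, then $y_j(s)=\pm1$ is an extreme value of $y_j$, so $y_j'(s)=0$. Thus $\langle\eta,y'\rangle=0$.

To prove (a), first let $\hat h$ be differentiable at $z$, and let $y$ be a minimizer. Consider the linear space of directions $(d,e)$ with $e_j=0$ whenever $|y_j|=1$. For such a direction and small $s>0$,
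\[
h(z+sd,y+se)-h(z,y)\ge\hat h(z+sd)-\hat h(z).
\]
Hence $h^\circ((z,y);(d,e))\ge\langle\nabla\hat h(z),d\rangle$ on this space. By the Hahn--Banach theorem, there is $\eta$ with $(\nabla\hat h(z),\eta)\in\partial h(z,y)$ and $\eta_j(1-y_j^2)=0$ for all $j$.

Next let $z$ be arbitrary, and suppose that $z_i\to z$ and $\nabla\hat h(z_i)\to\xi$. The multifunction $\partial h$ is locally bounded and has a closed graph. Passing to a subsequence of the corresponding pairs $(y,\eta)$, we obtain $y\in I^m$ and $\eta$ with $h(z,y)=\hat h(z)$, $(\xi,\eta)\in\partial h(z,y)$, and $\eta_j(1-y_j^2)=0$ for all $j$. So $(z,\hat h(z),\xi)\in\Gamma_1$. The set $\partial\hat h(z)$ is the convex hull of such vectors $\xi$, which proves the claim.

Maxima are handled by changing signs, since $\partial(-h)=-\partial h$. After $k$ steps we have a $\Sigma_1$ formula of polynomial size for a set $\Gamma$ that is admissible for $v$. Let $C(z,\lambda)$ be the formula $\exists\xi\ (z,\lambda,\xi)\in\Gamma$. Since $\partial v(z)\ne\emptyset$, property (a) gives $C(z,v(z))$. If $C(z,\cdot)$ held on an interval, there would be a semialgebraic map $s\mapsto(z,s,\xi(s))\in\Gamma$ with constant $z$. Then (b) would give $1=0$.
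\end{proof}

\begin{theorem}[Elimination of limits with real parameters]\label{thm:free}
Fix $k\ge2$ and $r$. From a $\Sigma_k^\LL$ formula $\Psi(x)$ of rank at most $r$, one can compute in polynomial time a $\Sigma_k$ formula that is equivalent to $\Psi(x)$ for all real $x$. The same holds with $\Pi$ in place of $\Sigma$.
\end{theorem}

\begin{proof}
Let $\bar v(x,t)$ be the regular $\Sigma_k$ function given by Theorem~\ref{thm:rep} and Lemma~\ref{lem:gap}, and let $C(x,t,\lambda)$ be the formula of Lemma~\ref{lem:crit} for $\bar v$. We claim that $\Psi(x)$ is equivalent to
\begin{equation}\label{eq:certificate}
\exists\lambda\ \exists t_0\ \bigl[\,-1<\lambda<1\ \wedge\ \bar v(x,t_0)>\lambda\ \wedge\ \forall t\ge t_0\ \neg C(x,t,\lambda)\,\bigr].
\end{equation}
The second conjunct is a $\Sigma_k$ formula and the third is a $\Pi_1$ formula. Since $k\ge2$, formula~\eqref{eq:certificate} has a $\Sigma_k$ prenex form.

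Suppose that \eqref{eq:certificate} holds. Then $\bar v(x,t)\ne\lambda$ for all $t\ge t_0$. By continuity, $\bar v(x,t)>\lambda>-1$ for all $t\ge t_0$. So $\Psi(x)$ is true by Lemma~\ref{lem:gap}.

Conversely, let $\Psi(x)$ be true. The semialgebraic set $\{(t,\lambda):C(x,t,\lambda)\}$ has finitely many points for each $t$, so its dimension is at most one. Hence, for all but finitely many $\lambda$, the set $\{t:C(x,t,\lambda)\}$ is finite. Choose such a $\lambda\in(-1,1)$. Then every sufficiently large $t_0$ satisfies the condition in~\eqref{eq:certificate}.

The statement for $\Pi_k^\LL$ follows by negation.
\end{proof}

We do not know whether Theorem~\ref{thm:free} holds for $k=1$.

\begin{remark}
B\"urgisser and Cucker~\cite{BC} associate a complexity class over $\RR$ with each word in $\exists$, $\forall$, and $H$. A polynomial-time predicate of a real machine can be written both as a $\Sigma_1$ formula and as a $\Pi_1$ formula of polynomial size, with the machine constants as free variables~\cite{BCSS}. The substitution $\varepsilon=1/t$ can be included in this predicate. Theorem~\ref{thm:free} therefore shows that, if a word contains both $\exists$ and $\forall$, deleting every $H$ does not change its class. For constant-free machines with binary inputs, Theorem~\ref{thm:sent} gives the same conclusion for every word that contains $\exists$ or $\forall$.
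\end{remark}

\section{Continuity of minima and minimax values}\label{sec:opt}

\begin{definition}[Problems with $k$ moves]
Let $k\ge1$. A \emph{$k$-move problem} has a parameter $x\in\RR^n$ and decisions $y_i\in\RR^{m_i}$, $i=1,\dots,k$. Its feasible sets $\Phi_i(x,y_1,\dots,y_{i-1})$ are given by quantifier-free formulas $\phi_i(x,y_1,\dots,y_i)$. Its objective $f(x,y_1,\dots,y_k)$ is given by a list of pairs $(\chi_j,p_j)$ of quantifier-free formulas and polynomials: $f=p_j$ for the first $j$ such that $\chi_j$ holds, and $f=0$ if there is no such $j$. We put $\Phi=\Phi_1$ and
\[
u(x,y_1)=\sup_{y_2\in\Phi_2}\ \inf_{y_3\in\Phi_3}\cdots\ f(x,y_1,\dots,y_k),
\]
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The objects $u^*$ and $\Phi^*$ are defined by~\eqref{eq:value}.
\end{definition}

For $k=1$ this is parametric minimization with $u=f$. For $k=2$ it is the minimax problem of~\cite[Section 7]{FKK}, and $u$ is the worst-loss function. The dimensions are part of the input.

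Continuity is understood relative to $\Dom\Phi=\{x:\Phi(x)\ne\emptyset\}$, and $u^*$ takes values in the extended real line. A multifunction $M$ into $\RR^m$ is usc at $x$ with a compact, possibly empty, value if and only if the following holds: whenever $x_i\to x$ and $y_i\in M(x_i)$, the sequence $(y_i)$ has an accumulation point in $M(x)$. The function $u$ is \emph{$\KN$-inf-compact} if, for every $\gamma\in\RR$, the multifunction $x\mapsto\{y\in\Phi(x):u(x,y)\le\gamma\}$ has this property at every $x\in\Dom\Phi$. This is a restatement of~\cite[Definition 6]{FKK}.

\subsection{Complexity of the maximum theorem}

In the following theorem, property (i) is equivalent to FPTusc and property (v) is equivalent to lmsc; see~\cite[Theorems 1 and 4]{FKK}.

\begin{theorem}[Complexity of the maximum theorem]\label{thm:main}
Fix $k\ge1$. For each of the following properties, it is $\Pi_{k+1}\RR$-complete to decide whether a given $k$-move problem has that property at every $x\in\Dom\Phi$:
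\begin{enumerate}
\item $u^*$ is usc at $x$;
\item $u^*$ is lsc at $x$;
\item $u^*$ is continuous at $x$;
\item $\Phi^*(x)\ne\emptyset$;
\item $u^*$ is lsc at $x$, and $\Phi^*(x)\ne\emptyset$;
\item $\Phi^*$ is usc at $x$, and $\Phi^*(x)$ is nonempty and compact;
\item both \textup{(iii)} and \textup{(vi)} hold;
\item $u^*$ is finite and Lipschitz in a neighborhood of $x$.
\end{enumerate}
It is $\Pi_k\RR$-complete to decide whether $u$ is $\KN$-inf-compact.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} All formulas below have polynomial size, and their ranks are bounded in terms of $k$. Let $E(x,y,\gamma)$ state that $y\in\Phi(x)$ and $u(x,y)\le\gamma$. For $k=1$ this is quantifier-free. For $k\ge2$ it is equivalent to
\[
\phi_1\ \wedge\ \LL t\ \forall y_2\Bigl(\neg\phi_2\vee\exists y_3\bigl(\phi_3\wedge\cdots[\,t(f-\gamma)\le1\,]\cdots\bigr)\Bigr).
\]
Indeed, for $t>0$ the formula following $\LL t$ is true when $u<\gamma+1/t$ and false when $u>\gamma+1/t$. Thus $E\in\Pi_{k-1}^\LL$. Define
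\begin{align*}
\Delta(x)&:=\exists y\ \phi_1(x,y),\\
V(x,\gamma)&:=\LL t\ \exists y,\gamma'\ [\,t(\gamma'-\gamma)\le1\wedge E(x,y,\gamma')\,],\\
S(x,y)&:=\phi_1(x,y)\wedge\forall y',\gamma\ [\,\neg E(x,y',\gamma)\vee E(x,y,\gamma)\,].
\end{align*}
These formulas state that $x\in\Dom\Phi$, that $u^*(x)\le\gamma$, and that $y\in\Phi^*(x)$. They belong to $\Sigma_1^\LL$, $\Sigma_k^\LL$, and $\Pi_k^\LL$, respectively.

Let $x\in\Dom\Phi$. Properties (i), (ii), and (iv) fail at $x$ if and only if, respectively,
\begin{align*}
&\exists\gamma,\gamma'\ \bigl(\gamma<\gamma'\wedge V(x,\gamma)\wedge\LL t\ \exists x'\ [\,t|x-x'|\le1\wedge\Delta(x')\wedge\neg V(x',\gamma')\,]\bigr),\\
&\exists\gamma\ \bigl(\neg V(x,\gamma)\wedge\LL t\ \exists x'\ [\,t|x-x'|\le1\wedge V(x',\gamma)\,]\bigr),\\
&\exists\gamma\ \bigl(V(x,\gamma)\wedge\forall y\ \neg E(x,y,\gamma)\bigr)\ \vee\ \bigl([\LL t\ V(x,-t)]\wedge\forall y\ \LL t\ \neg E(x,y,-t)\bigr).
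\end{align*}
The last line describes an unattained finite value or an unattained value $-\infty$. The value $+\infty$ is always attained on $\Dom\Phi$. Property (viii) fails at $x$ if and only if $\LL t\,V(x,-t)$, or $\LL t\,\neg V(x,t)$, or
\begin{multline*}
\LL t\ \exists x',x'',\gamma,\gamma'\ \bigl[\,t|x-x'|\le1\wedge t|x-x''|\le1\wedge\Delta(x'')\\
{}\wedge V(x',\gamma)\wedge\neg V(x'',\gamma')\wedge\gamma'-\gamma\ge t|x'-x''|\,\bigr].
\end{multline*}
For a formula $M(x,y)$, put
\begin{align*}
N_M(x):={}&\LL t\ \exists x',y'\ [\,t|x-x'|\le1\wedge|y'|\ge t\wedge M(x',y')\,]\\
&\vee\ \exists y\ \bigl(\neg M(x,y)\wedge\LL t\ \exists x',y'\ [\,t|(x,y)-(x',y')|\le1\wedge M(x',y')\,]\bigr).
\end{align*}
This formula says that the multifunction defined by $M$ is not locally bounded at $x$ or that its graph is not closed at $x$. Equivalently, the multifunction fails to be usc at $x$ with a compact value. So (vi) fails at $x$ if and only if (iv) fails or $N_S(x)$ holds. Properties (iii), (v), and (vii) are conjunctions of the others.

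In every case, failure at $x$ is a $\Sigma_{k+1}^\LL$ formula $\Theta(x)$. The sentence $\exists x\,(\Delta(x)\wedge\Theta(x))$ is in the same class, and Theorem~\ref{thm:sent} gives membership of the property in $\Pi_{k+1}\RR$. Failure of $\KN$-inf-compactness is the $\Sigma_k^\LL$ sentence $\exists x,\gamma\,(\Delta(x)\wedge N_{E(\cdot,\cdot,\gamma)}(x))$, so this property is in $\Pi_k\RR$.

\emph{Lower bounds.} By Theorem~\ref{thm:sent}, a $\Pi_{k+1}$ sentence can be put in the form $\min_{\xi\in I^n}v(\xi)\ge0$, where $v$ is a regular $\Sigma_k$ function with some objective $g$. Let $h=\max\{-g,0\}$ and
\begin{equation}\label{eq:hard}
\omega(\xi)=\min_{y_1\in I^{m_1}}\ \max_{y_2\in I^{m_2}}\cdots\ h(\xi,y_1,\dots,y_k)=\max\{-v(\xi),0\}.
\end{equation}
The sentence is true if and only if $\omega\equiv0$ on $I^n$. For each polynomial $p$ occurring in $h$, the condition $h=p$ is a quantifier-free formula of polynomial size. So $h$, multiplied by a polynomial, is an allowed objective.

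We use three problems with the parameter $x=(\xi,s)\in I^n\times[0,1]$. In each of them the decisions $y_i$ range over the cubes in~\eqref{eq:hard}, and the first move includes an additional decision $z$.

In the first problem, $z\in[0,1]$ is subject to $sz=0$, and $f=(1-z)h$. Then $u^*(\xi,0)=0$, and $u^*(\xi,s)=\omega(\xi)$ for $s>0$. If $\omega\equiv0$, then $u^*\equiv0$ and $\Phi^*$ has nonempty values and a compact graph, so all eight properties hold. If $\omega(\xi)>0$, then $u^*$ is not usc at $(\xi,0)$. In that case all solutions at $(\xi,0)$ have $z=1$, while all solutions at $(\xi,s)$ with $s>0$ have $z=0$, so $\Phi^*$ is not usc either. This proves hardness of (i), (iii), (vi), (vii), and (viii).

In the second problem, $z\in\RR$ and $f=(1-sz)^2h$. Solutions always exist, $u^*(\xi,0)=\omega(\xi)$, and $u^*(\xi,s)=0$ for $s>0$. This proves hardness of (ii) and (v).

In the third problem, $z\in\RR^2$ and $f=\bigl(z_1^2+(1-z_1z_2)^2\bigr)h$. The first factor is positive and has infimum zero. Hence $u^*\equiv0$, and the value is attained at $(\xi,s)$ if and only if $\omega(\xi)=0$. This proves hardness of (iv).

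Finally, applying Theorem~\ref{thm:sent} to its negation puts a $\Pi_k$ sentence in the form $\min_{y_1\in I^{m_1}}v(y_1)>0$, where $v$ is a regular $\Sigma_{k-1}$ function with some objective $g$. Take one parameter value, add a decision $z\in[0,\infty)$ to the first move, and let $f=zg$. Then $u=z\,v(y_1)$ is continuous. Its level sets are all compact if and only if $\min v>0$.
\end{proof}

In the first of these problems, $u$ is continuous on a compact graph. Thus (i), (iii), and (vi)--(viii) remain hard for $\KN$-inf-compact objectives.

The next corollary gives necessary and sufficient conditions for problems with arbitrary real coefficients. A \emph{family} of $k$-move problems is a $k$-move problem whose polynomials also depend on a vector $\theta$ of real coefficients.

\begin{corollary}[Necessary and sufficient conditions]\label{cor:criteria}
Fix $k\ge1$ and one of the properties \textup{(i)--(viii)}. From a family of $k$-move problems, one can compute in polynomial time a $\Pi_{k+1}$ formula in $\theta$ that holds exactly when the problem with coefficients $\theta$ has the property on all of $\Dom\Phi$. Unless $\Pi_{k+1}\RR=\Sigma_{k+1}\RR$, this cannot be done with $\Sigma_{k+1}$ formulas. Under the same proviso, the property is not equivalent to $\KN$-inf-compactness of any auxiliary $k$-move problem computable in polynomial time.
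\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:free} instead of Theorem~\ref{thm:sent} in the proof of the upper bounds. This is possible because $k+1\ge2$. Either of the two excluded criteria would place a $\Pi_{k+1}\RR$-complete problem in $\Sigma_{k+1}\RR$.
\end{proof}

The full complexity already appears for unconstrained minimization of polynomials.

\begin{corollary}\label{cor:quartic}
It is $\forall\exists\RR$-complete to decide whether $x\mapsto\inf_{y\in\RR^m}p(x,y)$ is continuous on $I^n\times[0,1]$, where $p$ is an integer polynomial of degree at most four.
\end{corollary}

\begin{proof}
Only hardness remains to be proved. Take $h$ and $\omega$ from~\eqref{eq:hard} with $k=1$. Describe the computation of $h$ by quadratic equations, with a new variable for each gate. For a gate $a=\max\{b,c\}$, use $a-b=\sigma^2$, $a-c=\tau^2$, and $\sigma\tau=0$ with new variables $\sigma,\tau$, and treat minima similarly. Describe each constraint $y_j\in I$ by $y_j^2+\sigma_j^2=1$. If $a_0$ is the output variable, add the equations $a_0e=0$ and $e=1-sz$ with new variables $e,z$. Let $p$ be the sum of the squared residuals, with the parameter $x=(\xi,s)$.

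For $s>0$ the system has a solution with $z=1/s$, so the value is zero. For $s=0$ the polynomial does not depend on $z$, and its level sets in the other variables are bounded. This follows by induction along the gates; at a maximum or minimum gate, bounds on $\sigma^2-\tau^2$ and $\sigma\tau$ give bounds on $\sigma$ and $\tau$. So the infimum at $s=0$ is attained, and it is zero if and only if $\omega(\xi)=0$. Hence the value function is continuous if and only if $\omega\equiv0$.
\end{proof}

Closedness and compactness of basic semialgebraic sets were classified in~\cite{BC}. Theorem~\ref{thm:sent} also covers arbitrary semialgebraic sets and their projections, such as the epigraphical projections in~\cite[Section 3.2]{FKK}.

\begin{corollary}
For sets given by quantifier-free formulas, closedness and compactness are $\forall\RR$-complete. For sets given by $\Sigma_1$ formulas, closedness is $\forall\exists\RR$-complete.
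\end{corollary}

\begin{proof}
The set defined by $\psi$ is not closed if and only if $\exists y\,(\neg\psi(y)\wedge\LL t\,\exists y'\,[t|y-y'|\le1\wedge\psi(y')])$. It is unbounded if and only if $\LL t\,\exists y\,[|y|\ge t\wedge\psi(y)]$. Theorem~\ref{thm:sent} gives the upper bounds. The set $\{(y,s):\psi(y),\ 0<s<1\}$ is closed, or compact, exactly when it is empty. The set $\{(y,s):s\ne0\text{ or }\psi(y)\}$ is closed exactly when $\forall y\,\psi(y)$ holds. These two sets give the lower bounds.
\end{proof}

\subsection{Approximation by continuous problems on cubes}

The following theorem gives an analytic criterion for continuity of the value. The approximating problems have the same number of moves as the original problem, and they satisfy the assumptions of the classical maximum theorem.

\begin{theorem}[Characterization of continuity by uniform approximation]\label{thm:approx}
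Fix $k\ge1$. From a $k$-move problem, one can compute in polynomial time a regular $\Pi_k$ function $w(x,t)$ with the following properties.
\begin{enumerate}
\item $w(x,t)\to u^*(x)$ as $t\to\infty$, for every $x\in\RR^n$.
\item Let $F$ be the intersection of $\Dom\Phi$ with a compact box, and suppose that $F$ is nonempty and closed. The restriction of $u^*$ to $F$ is finite and continuous if and only if $\sup_{x\in F}|w(x,t)-u^*(x)|\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the regular $\Sigma_k$ function $v(x,\gamma,t)$ represent the formula $V(x,\gamma)$ from the proof of Theorem~\ref{thm:main}. For $t_0>0$, put
\[
\tilde w(x,t_0,t_1,t_2,s)=\min_{\gamma\in t_0I}\Bigl[\gamma+s^2\max\{0,-v(x,\gamma,t_1),-v(x,\gamma,t_2)\}\Bigr].
\]
After $\gamma$ is rescaled, this is a regular $\Pi_k$ function. We claim that, for all $x$ and all $\beta\in\RR$,
\begin{equation}\label{eq:penalty}
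u^*(x)\le\beta\quad\Longleftrightarrow\quad\LL t_0\,\LL t_1\,\LL t_2\,\LL s\ \ \tilde w\le\beta .
\end{equation}
Let $t_0>|\beta|$. If $u^*(x)\le\beta$, take $\gamma=\beta$. If $u^*(x)>\beta$, then $V(x,\gamma)$ is false for all $\gamma\in[-t_0,\beta]$. Lemma~\ref{lem:scales} with $d=1$ shows that, under $\LL t_1\LL t_2$, the coefficient of $s^2$ is positive on this interval. By compactness, the bracket exceeds $\beta$ on the whole interval for large $s$. It also exceeds $\beta$ for $\gamma>\beta$. This proves~\eqref{eq:penalty}.

Take $D$ from (QE) for the formula $\tilde w\le\beta$, in which $\beta$ is a free variable. By~\eqref{eq:penalty} and Lemma~\ref{lem:merge}(i), the function $w_0(x,t)=\tilde w(x,t,t^D,t^{D^2},t^{D^3})$ is eventually at most $\beta$ if $u^*(x)\le\beta$, and eventually greater than $\beta$ otherwise. So $w_0(x,t)\to u^*(x)$ for every $x$.

Now take $(n+1)^2$ variables $\mathbf t=(t_{ij})$ in a fixed order, and write $\LL\mathbf t$ for the iterated quantifier in that order. Put
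\[
W(x,\mathbf t)=\max_{1\le i\le n+1}\ \min_{1\le j\le n+1}w_0(x,t_{ij}).
\]
Suppose that $u^*$ is finite and continuous on $F$, and let $\varepsilon>0$. The sets $A_t=\{x\in F:|w_0(x,t)-u^*(x)|\ge\varepsilon\}$ are closed, and no point lies in $A_t$ for all large $t$. Apply Lemma~\ref{lem:scales} to each choice of $n+1$ of the variables $t_{ij}$. It shows that, under $\LL\mathbf t$, every $x\in F$ lies in at most $n$ of the sets $A_{t_{ij}}$. Then every row of the array $w_0(x,t_{ij})$ has an entry within $\varepsilon$ of $u^*(x)$, and some row has only such entries. Therefore
\begin{equation}\label{eq:uniform}
\LL\mathbf t\ \ \forall x\in F\ \ |W(x,\mathbf t)-u^*(x)|<\varepsilon .
\end{equation}

The statement following $\LL\mathbf t$ in~\eqref{eq:uniform} is a first-order formula of polynomial size with a bounded number of blocks. Its free variables are $\mathbf t$, $\varepsilon$, and the bounds of the box. Let $D'$ be given by (QE) for this formula, and obtain $w(x,t)$ from $W$ by substituting $t,t^{D'},t^{(D')^2},\dots$ for the variables $t_{ij}$. The function $w$ depends neither on $\varepsilon$ nor on the box. Statement (i) follows from the convergence of $w_0$. Lemma~\ref{lem:merge}(i) and~\eqref{eq:uniform} give uniform convergence in (ii). The converse holds because each $w(\cdot,t)$ is finite and continuous.
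\end{proof}

\section{Counterexamples}\label{sec:examples}

The first two examples show that the number of scales in Lemma~\ref{lem:scales} is optimal and that closedness is needed.

\begin{example}[Fewer scales do not suffice]
Let $F=[0,1]^n$ and $A_t=\{y:ty_j=1\text{ for some }j\}$. For all $t_1,\dots,t_n\ge1$, the point $(1/t_1,\dots,1/t_n)$ lies in $F\cap A_{t_1}\cap\dots\cap A_{t_n}$. However, each point lies in $A_t$ for at most $n$ values of $t$. In particular, one cannot eliminate an inner limit by substituting one large number for $t$.
\end{example}

\begin{example}[The sections must be closed]
Let $F=[0,1]$ and $A_t=(0,1/t)$ for $t\ge1$. All finite intersections of these sets are nonempty, but no point lies in $A_t$ for all large $t$. This is why the proof of Theorem~\ref{thm:rep} restores a nonstrict inequality after each negation.
\end{example}

The last example shows that truncating the decision sets does not give the approximation of Theorem~\ref{thm:approx}.

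\begin{example}[Failure of truncation]
For $a,b\in\RR$, let $f(a,b)=1$ if $a=0$ or $ab=1$, and let $f(a,b)=0$ otherwise. Then $\inf_a\sup_bf=1$, whereas $\inf_{|a|\le s}\sup_{|b|\le t}f=0$ for all $s,t>0$. So the truncated minimax values do not converge to the true value at any relative speed of $s$ and $t$. Now regard $a$ as a parameter and minimize $-f$ over $b$. The value is identically $-1$. The truncated values converge to it pointwise, but they equal $0$ for $0<|a|<1/t$, so the convergence is not uniform near zero.
\end{example}

\section{Continuity of value functions with setup costs}\label{sec:setup}

The inventory models in~\cite{FKK} have one item and one setup cost. We consider a one-period problem with several items and joint linear constraints:
\begin{equation}\label{eq:setup}
u(x,y)=c^\top y+\sum_{j=1}^mK_j\mathbf 1_{\{y_j>0\}},\qquad
\Phi(x)=\{y\in[0,1]^m:Ay\le b+Bx\},\qquad x\in[0,1]^n .
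\end{equation}
The data are rational, and $K_j\ge0$. The function $u$ is lsc on a compact graph, so it is $\KN$-inf-compact and $u^*$ is lsc. Continuity of $u^*$ is thus equivalent to FPTusc. For linear data, the ordinary polynomial hierarchy takes the place of the real one. We use Sontag's theorem~\cite{Sontag} that the truth of $\forall\exists$ sentences built from linear inequalities over the reals with rational coefficients is a problem in $\Pi_2^p$.

\begin{theorem}\label{thm:setup}
It is $\Pi_2^p$-complete to decide whether the value function of~\eqref{eq:setup} is continuous on $\Dom\Phi$. The problem remains hard when $c=0$, all $K_j=1$, and $\Dom\Phi=[0,1]^n$.
\end{theorem}

\begin{proof}
The value is the minimum, over $J\subset\{1,\dots,m\}$, of $\sum_{j\in J}K_j$ plus the value of the linear program in which $y_j=0$ for $j\notin J$. Each feasible program has an optimal vertex. So at every point of the convex set $\Dom\Phi$, the function $u^*$ agrees with one of finitely many affine functions. Cramer's rule gives a common Lipschitz constant $\Lambda$ for them that is computable in polynomial time. If $u^*$ is continuous, then every segment in $\Dom\Phi$ splits into finitely many intervals on each of which $u^*$ agrees with one of these functions. Hence $u^*$ is continuous if and only if it is $\Lambda$-Lipschitz, that is,
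\[
\forall x,x'\in\Dom\Phi\ \ \forall y\in\Phi(x)\ \ \exists y'\in\Phi(x')\quad u(x',y')\le u(x,y)+\Lambda|x-x'| .
\]
With auxiliary variables for the norm, the setup costs, and a point of $\Phi(x')$, this is a linear $\forall\exists$ sentence of polynomial size. This proves membership in $\Pi_2^p$.

For hardness, we start from a Boolean $\forall\exists$ sentence whose matrix is a conjunction of clauses with three literals each. Its truth is $\Pi_2^p$-complete to decide~\cite{Stockmeyer}. Add one new universal variable as a positive literal to every clause, which does not change the truth value. Let $N$ be the total number of variables and $n$ the number of universal ones.

For each Boolean variable $i$, introduce decisions $y_i^+,y_i^-\in[0,1]$ for its two literals, each with setup cost one, and require $y_i^++y_i^-=1$. For each clause, require that the decisions for its literals sum to at least one. For each universal variable, require $|y_i^+-x_i|\le1/2$. The vector with all entries $1/2$ is feasible for every $x\in[0,1]^n$. The cost of a feasible vector is an integer that is at least $N$, and it equals $N$ exactly when the vector is Boolean.

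If the sentence is true, round $x$ to a nearest vertex of the cube and extend this vertex to a satisfying assignment. This gives $u^*\equiv N$. If the sentence is false, then $u^*(x)>N$ at a vertex $x$ that has no satisfying extension. The added variable ensures that $u^*(1,\dots,1)=N$. A nonconstant integer-valued function on the cube is not continuous.
\end{proof}

\end{document}
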